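\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}

\title{\LARGE\bf Optimal Commutator Bounds for Stability under\\ Periodic and Arbitrary Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A switched linear system with commuting modes inherits the stability of its averaged model at every period, and it is stable under arbitrary switching if the modes are Hurwitz. We determine how much noncommutativity these conclusions tolerate. Consider $m$ modes of size $n\times n$, with norms at most one and commutator norms at most $K$. If every mode has stability margin $\eta$ and $K<(c\eta/m)^n$, where $c>0$ is an absolute constant, then the modes share a quadratic Lyapunov function. Stability can fail once $K>(2\eta)^n$, so for fixed $m$ the condition is optimal up to the value of $c$, in all dimensions at once. If only the average of two modes has margin $\eta$, stability persists up to a period of order $\log(1+\eta^{n/2}/K)$. For each $n\ge3$, this is the true worst-case threshold up to a constant factor. The first result extends to discrete time and, with an exponent optimal within a factor of two, to small Lie brackets of higher order.
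\end{abstract}

\section{Introduction}

The gap between a switched linear system and its averaged model is created by the commutators of its modes. We study
\[
\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n,\quad n\ge2,
\]
with a piecewise constant signal $\sigma(t)\in\{1,\dots,m\}$. A $\tau$-periodic signal with duty fractions $\alpha_i$ has a monodromy matrix $\Phi$ and an averaged generator $S=\sum_i\alpha_iA_i$. Write $\|\cdot\|$ for the spectral norm, $\rho$ for the spectral radius and $a$ for the spectral abscissa. A matrix $X$ has \emph{margin} $\eta>0$ if $a(X)\le-\eta$. With $\nu(X):=\min_{z\in\mathbb C}\|X-zI\|$, set
\[
M:=\max_i\nu(A_i),\qquad K:=\max_{i,j}\|[A_i,A_j]\|.
\]
We exclude the trivial case $M=0$. When $K=0$, a Hurwitz average gives stability at every period, and Hurwitz modes have a common quadratic Lyapunov function (CQLF) \cite{NB}. We ask how large the period may be when $K>0$, and how small $K$ must be for the period to stop mattering.

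The first question has been approached through exponential splitting. Porfiri, Roberson and Stilwell \cite{PRS} derived period bounds involving commutators. Mallik and Chopra \cite{MC}, whose letter is our starting point, obtained duty-uniform certificates by bounding $\Phi-e^{\tau S}$ in a Lyapunov metric of $S$. Their error bound is linear in the commutators, and the certified period is finite whenever two active modes fail to commute. They also show that the certificate can penalize commutators that have no effect on the Floquet spectrum, and they name sharper bounds and more general schedules as goals.

The second question concerns the robustness of Lie-algebraic stability criteria \cite{NB,LHM}; see \cite[Sec.~14]{Lib} for a survey. Agrachev, Baryshnikov and Liberzon \cite{ABL} gave an explicit commutator condition in discrete time, and continuous-time conditions based on decompositions of the generated Lie algebra. Baryshnikov and Liberzon \cite{BL} used the \L ojasiewicz inequality to show that a CQLF persists when suitable brackets are small. To our knowledge, the optimal relation between commutator size and margin has not been determined. The recent H\"older estimates for the joint spectral radius \cite{EW,CS} do not supply it, since they would require the distance to a commuting family, which is not $O(K)$ in general.

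Our results are as follows, stated here for $M=1$.
\begin{itemize}
\item For two modes, the characteristic polynomial of $\Phi$ differs from that of $e^{\tau S}$ only at second order in $K$. This gives a period threshold of order $\log(1+\eta^{n/2}/K)$ (Theorem~\ref{thm:period}), which is optimal for each $n\ge3$ (Theorem~\ref{thm:sharp}). A first-order norm estimate followed by eigenvalue perturbation gives $\eta^n$ in place of $\eta^{n/2}$.
\item For $m$ modes, a single quadratic metric realizes the growth rate of every mode to within $C\min\{m,n^2\}K^{1/n}$, with $C$ absolute (Theorems~\ref{thm:main} and~\ref{thm:cqlf}). This is the main result. An error of $K^{1/n}/2$ is unavoidable, already for two modes.
\item If only the brackets of length $p$ are small, a bound of this type holds with exponent $1/(n+p-1)$ (Theorem~\ref{thm:nil}).
\end{itemize}

\section{Two-Mode Period Threshold}

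Let $m=2$ and $F:=[A_1,A_2]$. The signal may switch any finite number of times per period. Put $\Psi:=e^{\tau S}$, and let $\Lambda:=\tau^{-1}\log\rho(\Phi)$ be the top Floquet exponent.

\begin{lemma}[Second-order trace bound]\label{lem:trace}
Let $\|A_1\|,\|A_2\|\le1$. If $w$ is a word of length $\ell$ in $A_1,A_2$ and $w'$ is a rearrangement of $w$, then
\[
|\tr w-\tr w'|\le n2^\ell K^2 .
\]
\end{lemma}
\begin{proof}
At most $\ell^2/4$ adjacent transpositions turn $w$ into $w'$. Each changes the trace by $\pm\tr(Fu)$ for a word $u$ of length $\ell-2$. Since $sF=[sA_1+tA_2,A_2]$, the polynomial $\tr(F(sA_1+tA_2)^{\ell-2})$ in $s,t$ vanishes identically. Comparing coefficients gives $\tr(F\bar u)=0$, where $\bar u$ is the mean of all rearrangements of $u$. Counting transpositions again, $\|u-\bar u\|\le(\ell-2)^2K/4$. The total change is therefore at most $n\ell^2(\ell-2)^2K^2/16\le n2^\ell K^2$.
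\end{proof}

\begin{theorem}[Period threshold]\label{thm:period}
Every $\tau$-periodic two-mode signal satisfies
\begin{equation}\label{eq:floquet}
\Lambda\le a(S)+15Me^{3\tau M}(\tau K/M)^{2/n}.
\end{equation}
In particular, if $S$ has margin $\eta$, the switched system is exponentially stable whenever
\begin{equation}\label{eq:threshold}
\tau<\frac1{2nM}\log\Big(1+\frac{M^2}{K}\Big(\frac{\eta}{15M}\Big)^{n/2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Subtracting scalars from the modes shifts $\Lambda$ and $a(S)$ equally. After rescaling time, we may thus assume $\|A_i\|\le M=1$.

The Peano--Baker series expresses $(\Phi-I)^k$ as a nonnegative combination of words. If the letters are allowed to commute, it reduces to the series of $(\Psi-I)^k$. Hence the two series give the same total weight to each class of rearrangements. The total weight of the words of length $k+j$ is the term of degree $k+j$ in $(e^\tau-1)^k$, which is at most $\tau^k(k\tau)^j/j!$.

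The terms with $j=0$ coincide. The quadratic terms of $\Phi$ and $\Psi$ differ by a multiple of $F$, so for $j=1$ the traces differ by a multiple of $\tr(FS^{k-1})=0$. With $N:=2\tau e^{2\tau}$, Lemma~\ref{lem:trace} gives
\begin{multline*}
|\tr(\Phi-I)^k-\tr(\Psi-I)^k|\\
\le nK^2(2\tau)^k\sum_{j\ge2}\frac{(2k\tau)^j}{j!}\le2nk^2(\tau K)^2N^k.
\end{multline*}

Both $X=\Phi-I$ and $X=\Psi-I$ have norm at most $N/2$. On $|z|=2N$, their characteristic polynomials
\[
\chi_X(z)=z^n\exp\Big(-\sum_{k\ge1}\frac{\tr X^k}{kz^k}\Big)
\]
are bounded by $(5N/2)^n$, and the two exponents differ by at most $4n(\tau K)^2$. Since $|e^u-e^v|\le|u-v|\max\{|e^u|,|e^v|\}$,
\[
|\chi_{\Phi-I}(z)-\chi_{\Psi-I}(z)|\le4n(\tau K)^2(5N/2)^n .
\]
By the maximum principle, this also holds at the roots of $\chi_{\Phi-I}$. As $(4n)^{1/n}<3$, every eigenvalue of $\Phi$ lies within $15\tau e^{2\tau}(\tau K)^{2/n}$ of an eigenvalue of $\Psi$. Together with $\rho(\Psi)\ge e^{-\tau}$, this yields \eqref{eq:floquet}.

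Finally, \eqref{eq:threshold} implies $\tau e^{3n\tau/2}\le e^{2n\tau}-1<(\eta/15)^{n/2}/K$, and then $\Lambda<0$.
\end{proof}

The threshold involves no Lyapunov metric. It is uniform over any duty set on which the averages have margin $\eta$.

\section{$m$-Mode Stability at All Periods}

It is convenient to work first with complex matrices and induced norms. For Hermitian $P\succ0$, let $\|\cdot\|_P$ be the operator norm induced by $(x^*Px)^{1/2}$. With $\kappa(P):=(\lambda_{\max}(P)/\lambda_{\min}(P))^{1/2}$, we have $\|X\|_P\le\kappa(P)\|X\|$. Write $X^g:=gXg^{-1}$, so that $\|X\|_{g^*g}=\|X^g\|$. For a tuple $\bA=(A_1,\dots,A_m)$, define
\begin{align*}
q(\bA)&:=\inf_{P\succ0}\max_i\big(\|A_i\|_P-\rho(A_i)\big),\\
R(\bA)&:=\inf_gM(\bA^g).
\end{align*}
We call $\|A_i\|_P-\rho(A_i)$ the \emph{excess} of mode $i$. Both $q$ and $R$ are similarity invariants. Since
\begin{equation}\label{eq:trivial}
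\|X\|\le\rho(X)+2\nu(X),
\end{equation}
we have $0\le q\le2R$. For a block triangular tuple, $q$ is at most its largest value on the diagonal blocks, because a block scaling makes the remaining blocks arbitrarily small.

We first bound $q$ with exponent $1/(n+1)$, by improving one mode at a time while keeping the metric well conditioned. We then split the tuple into two smaller blocks, at a cost low enough to obtain the exponent $1/n$.

\subsection{Two operations on metrics}

Part (b) of the next lemma is a quadratic counterpart of the well-rounded approximate extremal norms of \cite{CS}, and Lemma~\ref{lem:holder} parallels the H\"older estimate proved there. For our purpose, the loss must be independent of $n$.

\begin{lemma}[Reducing the condition number]\label{lem:cap}
(a) Let $g,h$ be positive diagonal matrices whose ratios $G_j:=g_{j+1}/g_j$ and $H_j:=h_{j+1}/h_j$ satisfy $H_j\le G_j$. Partition $\{1,\dots,n\}$ into intervals, possibly singletons, on which $g_j/h_j$ is constant. If $U$ is the strictly block upper triangular part of $X^h$, then
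\[
\|X^h\|\le\|X^g\|+2\|U\|.
\]
(b) For every $P\succ0$ and $0<\varepsilon\le1$, there is $Q\succ0$ with $\kappa(Q)\le\varepsilon^{1-n}$ and
\[
\|X\|_Q\le\|X\|_P+4\varepsilon\nu(X)\quad\text{for all }X.
\]
\end{lemma}
\begin{proof}
(a) The numbers $u_j:=\log(g_j/h_j)$ are nondecreasing. Define $\mathcal E(Y)_{jk}:=e^{-|u_j-u_k|}Y_{jk}$. This map is the average of the conjugations by $\operatorname{diag}(e^{\mathrm i\theta u_j})$ over a standard Cauchy variable $\theta$, so it does not increase norms. Comparing entries gives
\[
X^h=\mathcal E(X^g)+U-\mathcal E^2(U),
\]
and the inequality follows.

(b) If $\varepsilon\ge1/2$, take $Q=I$ and use \eqref{eq:trivial}. Otherwise, choose an orthonormal basis in which $P=g^2$ with $g$ positive, diagonal and nondecreasing. Set $H_j:=\min\{G_j,1/\varepsilon\}$ and $Q:=h^2$. Then $\kappa(Q)=\prod_jH_j\le\varepsilon^{1-n}$. Cut the index set after each $j$ with $G_j>1/\varepsilon$. The $l$th block superdiagonal of $X^h$ has norm at most $\varepsilon^l\nu(X)$. Thus $\|U\|\le2\varepsilon\nu(X)$, and (a) applies.
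\end{proof}

\begin{lemma}[Perturbation]\label{lem:holder}
If $M(\bA),M(\bB)\le N$ and $\|A_i-B_i\|\le\beta$ for all $i$, then
\[
q(\bA)\le q(\bB)+10N(\beta/N)^{1/n}.
\]
\end{lemma}
\begin{proof}
Since $q(\bA)\le2N$, we may assume $0<\beta\le N$. Put $\varepsilon:=(\beta/N)^{1/n}$. For each $P$, Lemma~\ref{lem:cap}(b) gives $Q$ with
\[
\|A_i\|_Q\le\|B_i\|_Q+\beta\varepsilon^{1-n}\le\|B_i\|_P+5N\varepsilon
\]
for all $i$. Exchanging the tuples and minimizing over $P$ for one $i$ at a time gives $\rho(B_i)\le\rho(A_i)+5N\varepsilon$. The claim follows from these two estimates.
\end{proof}

The second operation is Rota's renorming \cite{Rota}. Applying it to the modes in succession follows the idea of Narendra and Balakrishnan \cite{NB}.

\begin{lemma}[Improving one mode]\label{lem:repair}
Let $d>0$ and $\|T\|_P\le\rho(T)+d$. There is $Q\succ0$ with $\|T\|_Q\le\rho(T)+d/2$ and
\[
\|X\|_Q\le\|X\|_P+\frac{2\cdot3^n}{d}\|[T,X]\|_P\quad\text{for all }X.
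\]
\end{lemma}
\begin{proof}
By similarity and scaling, assume $P=I$ and $\rho(T)+d=1$. Let $|z|=r:=1-d/2$. The matrix $V:=(zI-T)(I-\bar zT)^{-1}$ is a contraction, because
\[
\|x-\bar zTx\|^2-\|zx-Tx\|^2=(1-r^2)(\|x\|^2-\|Tx\|^2).
\]
Each eigenvalue $\lambda$ of $T$ has $|z-\lambda|\ge d/2$, so
\[
|1-\bar z\lambda|\le1-r^2+|z-\lambda|\le3|z-\lambda|.
\]
Hence $\|V^{-1}\|\le|\det V|^{-1}\le3^n$. Since $\|(I-\bar zT)^{-1}\|\le2/d$, the resolvent $W_z:=(zI-T)^{-1}$ has norm at most $2\cdot3^n/d$.

Define $Q$ by $x^*Qx:=\sum_{k\ge0}r^{-2k}\|T^kx\|^2$. Then $\|T\|_Q\le r$. By Parseval's identity, $x^*Qx$ is $r^2$ times the mean of $\|W_zx\|^2$ over $|z|=r$. The bound for $X$ now follows from $W_zX=(X+W_z[T,X])W_z$.
\end{proof}

\begin{lemma}[Exponent $1/(n+1)$]\label{lem:coarse}
Every $m$-tuple in dimension $n\ge1$ satisfies
\[
q^{n+1}\le(120m)^nM^{n-1}K .
\]
\end{lemma}
\begin{proof}
Suppose that this fails. Then $q>0$, and we normalize $M=1$. Put $d:=3q/2$ and $\varepsilon:=q/(40m)\le1$. Start from a metric in which every excess is at most $1.3q$. For $i=1,\dots,m$ in turn, apply Lemma~\ref{lem:cap}(b) and then Lemma~\ref{lem:repair} with $T=A_i$.

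The first operation adds at most $q/(10m)$ to each excess, and leaves commutators of norm at most $\varepsilon^{1-n}K$. The second therefore adds at most
\[
\frac{2\cdot3^n}{d}\,\varepsilon^{1-n}K<\frac q{30m}
\]
to the excess of each mode other than $A_i$. Over the whole process, these increments total less than $0.2q$. So mode $i$ has excess at most $d$ when its turn comes, as Lemma~\ref{lem:repair} requires. Its final excess is at most $d/2+0.2q=0.95q$. This holds for every $i$ and contradicts the definition of $q$.
\end{proof}

\subsection{Reduction to smaller blocks}

By Lemma~\ref{lem:cap}(b), shrinking $M$ by a factor $b$ through a similarity costs at most a factor $b^{1-n}$ in $K$. The next lemma saves one power of $b$. Only one entry of a commutator can suffer the full cost, and a trace identity controls that entry. The idea was suggested by Laffey's theorem that two matrices with a rank-one commutator are simultaneously triangularizable \cite{Laf}.

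\begin{lemma}[Rescaling]\label{lem:rescale}
Let $M(\bA)=1$, and let $M(\bA^g)\le b$ for some $g$, where $0<b\le1$. Then $\bA$ is similar to a tuple $\bB$ with
\[
M(\bB)\le5b,\qquad K(\bB)\le70^nb^{2-n}K(\bA).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: choice of the similarity.}
By the singular value decomposition, assume that $g$ is positive, diagonal and nondecreasing, with ratios $G_j$. Put $L:=10^n$ and $\bar H_j:=\min\{G_j,1/b\}$. If $\prod_j\bar H_j\le Lb^{2-n}$, the metric constructed in Lemma~\ref{lem:cap}(b) with $\varepsilon=b$ has $\kappa\le Lb^{2-n}$, and it gives the result.

Otherwise, let $c_j:=\max_i|(A_i)_{j,j+1}|$. Since $c_j\le1$ and $c_j/G_j\le b$, we have $c_j/b\le\bar H_j$. Move all $H_j$ linearly from $\bar H_j$ to $c_j/b$, and stop early if $\prod_jH_j$ reaches $Lb^{2-n}$. The resulting ratios satisfy
\[
c_j/b\le H_j\le\bar H_j\le 1/b,\qquad\textstyle\prod_jH_j\ge Lb^{2-n}.
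\]
So any $l$ of them have product at least $Lb^{1-l}$. In particular, $H_j\ge L$ and $b\le1/L$.

Let $h$ be positive diagonal with these ratios. The first superdiagonal of $A_i^h$ has norm at most $b$. The part above it has norm at most $\sum_{l\ge2}b^{l-1}/L\le2b/L$. Lemma~\ref{lem:cap}(a), applied to scalar shifts of the modes, gives
\[
M(\bA^h)\le b+2(b+2b/L)\le4b.
\]
Take $\bB:=\bA^h$. If we stopped early, then $K(\bB)\le Lb^{2-n}K(\bA)$ and we are done. It remains to treat the case $H_j=c_j/b$ for all $j$.

\emph{Step 2: a mode with a large corner.}
Choose scalars $z_i$ so that the matrices $X_i:=(B_i-z_iI)/b$ have norm at most $4$. Their parts above the first superdiagonal have norm at most $2/L$, and $\max_i|(X_i)_{j,j+1}|=1$ for each $j$. Put $\gamma:=b^{-n}K(\bA)$. Since $h_j/h_k\le b^{2-n}$ unless $(j,k)=(n,1)$, every entry of a commutator of the $X_i$, other than the entry $(n,1)$, has modulus at most $\gamma$. We must bound these commutators by $70^n\gamma$. Their norms are at most $32$, so we may assume $\gamma<1/L$.

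For two members $X,Y$ of the tuple, write $x_j:=X_{j,j+1}$ and $y_j:=Y_{j,j+1}$. The entry $(XY)_{j,j+2}$ differs from $x_jy_{j+1}$ by at most $16/L$. Therefore
\[
|x_jy_{j+1}-y_jx_{j+1}|\le33/L.
\]
Fix $X$ with $|x_1|=1$. For each $j$, choosing $Y$ with $|y_{j+1}|=1$ gives $|x_{j+1}|\ge|x_j|-33/L$. Deleting the part of $X$ above the first superdiagonal leaves a matrix $X'$ with $\|X'\|\le5$ and $(X'^{\,n-1})_{1n}=\prod_jx_j$. Consequently,
\begin{multline*}
|(X^{n-1})_{1n}|\ge1-\frac{33(n-1)(n-2)}{2L}\\
-\frac{2(n-1)5^{n-2}}{L}\ge\frac12 .
\end{multline*}

\emph{Step 3: the remaining entry.}
Let $F$ be the commutator of any two members. Isolating the term $(X^{n-1})_{1n}F_{n1}$ in $\tr(X^{n-1}F)$ gives
\[
\|F\|\le|F_{n1}|+n\gamma\le2|\tr(X^{n-1}F)|+n^24^n\gamma .
\]
For $F=[X,Y]$ the trace vanishes, so $\|[X,Y]\|\le n^24^n\gamma$. For $F=[Y,Z]$ the trace equals $\tr([X^{n-1},Y]Z)$, whose modulus is at most $n(n-1)4^{n-1}\|[X,Y]\|$. Thus $\|F\|\le n^416^n\gamma\le70^n\gamma$, as required.
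\end{proof}

\begin{lemma}[Spectral splitting]\label{lem:split}
Let $\nu(T)\le N$, and let $T$ have two eigenvalues at distance $D>0$. In some orthonormal basis, $T$ is block upper triangular with two nonempty diagonal blocks, and
\[
\|X_{21}\|\le\frac1{16N}\Big(\frac{16N}D\Big)^n\|[T,X]_{21}\|\quad\text{for all }X,
\]
where the subscripts denote blocks.
\end{lemma}
\begin{proof}
Number the eigenvalues so that $|\lambda_2-\lambda_1|=D$. The monic polynomial $\prod_j(r-|\lambda_j-\lambda_1|)$ vanishes at $r=0$ and $r=D$. By Chebyshev's extremal property, its modulus is at least $2(D/4)^n$ at some $r\in(0,D)$. Note that $r\le2N$. On the circle $|z-\lambda_1|=r$, we have
\[
|\det(zI-T)|\ge2(D/4)^n,\qquad\|zI-T\|\le4N.
\]
Take a Schur form in which $T_{11}$ carries the eigenvalues inside this circle. Since $[T,X]_{21}=T_{22}X_{21}-X_{21}T_{11}$,
\[
X_{21}=\frac1{2\pi\mathrm i}\oint(T_{22}-zI)^{-1}[T,X]_{21}(zI-T_{11})^{-1}dz .
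\]
An invertible $k\times k$ matrix satisfies $\|Y^{-1}\|\le\|Y\|^{k-1}/|\det Y|$. So the product of the two resolvent norms is at most $(4N)^{n-2}/(2(D/4)^n)$. Multiplying by $r\le2N$ gives the claim.
\end{proof}

\subsection{The common metric}

Define
\[
\delta:=10^7\min\{m,n^2\}\,M^{1-2/n}K^{1/n}.
\]

\begin{theorem}[Exponent $1/n$]\label{thm:main}
Every $m$-tuple of complex $n\times n$ matrices satisfies $q\le\delta$. In particular, its joint spectral radius is at most $\max_i\rho(A_i)+\delta$.
\end{theorem}
\begin{proof}
The metrics of trace one in which a given mode has excess at most a given number form a convex subset of a real affine space of dimension $n^2-1$. By Helly's theorem, it suffices to treat $m\le n^2$.

Normalize $M=1$. As $q\le2R$, we may assume $R>0$. Choose $g$ with $b:=M(\bA^g)\le\min\{1,1.1R\}$, and put
\[
\omega:=70K^{1/n}/b.
\]
If $\omega\ge1/(1200m)$, then $q\le2b\le168000\,mK^{1/n}\le\delta$. So assume $\omega<1/(1200m)$. Let $\bB$ be the tuple of Lemma~\ref{lem:rescale} divided by $b$. Then $q(\bA)=b\,q(\bB)$ and
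\[
M(\bB)\le5,\qquad K(\bB)\le\omega^n,\qquad R(\bB)\ge0.9 .
\]

Form $\widehat B_i:=B_i-\lambda_iI$, where $\lambda_i$ is any eigenvalue of $B_i$. Lemma~\ref{lem:coarse} gives $q(\widehat\bB)^{n+1}\le(600m\omega)^n/5$, so $q(\widehat\bB)\le1/2$. On the other hand,
\[
0.9\le R(\bB)\le\max_i\rho(\widehat B_i)+q(\widehat\bB).
\]
Hence some member of $\bB$ has two eigenvalues at distance at least $0.4$. Apply Lemma~\ref{lem:split} to this member with $N=5$, and put $\theta:=200\omega\le1$. Every block $(B_i)_{21}$ then has norm at most $\beta:=\theta^n/80$.

Deleting these blocks gives a block triangular tuple $\bB'$ with $M(\bB')\le6$. Each of its two diagonal tuples has $M\le5$ and $K\le\omega^n+10\beta\le\theta^n$, and has some dimension $k\le n-1$. For such a tuple, Lemma~\ref{lem:coarse} gives
\[
q^{k+1}\le(600m)^k\theta^n\le(600m\theta)^{k+1}.
\]
So $q(\bB')\le600m\theta$, and Lemma~\ref{lem:holder} with $N=6$ gives $q(\bB)\le660m\theta$. Since $b\theta=14000K^{1/n}$, we conclude that $q(\bA)\le10^7mK^{1/n}$.

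The last statement holds because the joint spectral radius is at most $\max_i\|A_i\|_P$ for every $P$.
\end{proof}

\begin{theorem}[Stability at all periods]\label{thm:cqlf}
Let the modes be real and $K>0$. There is a real $P\succ0$ with $\kappa(P)\le\max\{1,8M/\delta\}^{n-1}$ and
\begin{equation}\label{eq:lmi}
A_i^\top P+PA_i\preceq2\big(a(A_i)+2\delta\big)P,\quad i=1,\dots,m.
\end{equation}
Suppose that $2\delta<\eta$, that is,
\begin{equation}\label{eq:crit}
\frac K{M^2}<\Big(\frac{\eta}{2\cdot10^7\min\{m,n^2\}\,M}\Big)^n .
\end{equation}
\begin{enumerate}
\item If every mode has margin $\eta$, then $x^\top Px$ is a CQLF, and the system is uniformly exponentially stable under arbitrary switching.
\item If the duty fractions satisfy $\sum_i\alpha_ia(A_i)\le-\eta$, then $\|\Phi\|_P\le e^{-(\eta-2\delta)\tau}<1$ for every period and every order of the modes. Individual modes may be unstable.
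\end{enumerate}
\end{theorem}
\begin{proof}
Choose $s>0$ so large that $\rho(A_i+sI)\le s+a(A_i)+\delta/4$ for all $i$. The shifted tuple has the same $M$ and $K$. By Theorem~\ref{thm:main}, its excesses are at most $5\delta/4$ in some metric. Lemma~\ref{lem:cap}(b) with $\varepsilon=\min\{1,\delta/(8M)\}$ then gives $Q$, with the stated bound on $\kappa$, such that
\[
\|A_i+sI\|_Q\le s+a(A_i)+2\delta.
\]
By the Cauchy--Schwarz inequality, $\operatorname{Re}x^*QA_ix\le(a(A_i)+2\delta)\,x^*Qx$. As the modes are real, $P:=(Q+\bar Q)/2$ satisfies \eqref{eq:lmi}, and $\kappa(P)\le\kappa(Q)$. Both conclusions follow by integrating \eqref{eq:lmi} along trajectories.
\end{proof}

\begin{remark}[Feedforward commutators]
Since $q$, $\Lambda$ and $a$ are similarity invariants, $M$ and $K$ in \eqref{eq:threshold} and \eqref{eq:crit} may be measured in any one Hermitian metric. For a block triangular family, a block scaling shows that they may be computed from the diagonal blocks alone. The feedforward coupling in the example of \cite{MC} therefore drops out. Likewise, a solvable family is triangular in some basis and has $q=0$, in agreement with \cite{LHM}.
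\end{remark}

\subsection{Higher-order brackets}

For $p\ge2$, let $K_p$ be the largest norm of a bracket $[A_{i_1},[A_{i_2},\dots,[A_{i_{p-1}},A_{i_p}]\dots]]$.

\begin{theorem}[Nearly nilpotent families]\label{thm:nil}
There is a constant $C=C(n,m,p)$ such that
\[
q\le CM(K_p/M^p)^{1/(n+p-1)} .
\]
For real modes with $K_p>0$, \eqref{eq:lmi} holds with this bound in place of $\delta$.
\end{theorem}
\begin{proof}
We use induction on the dimension, with $q=0$ in dimension one. Implied constants depend only on $n,m,p$. Assume $M=1$ and $R>0$, and choose $b$ as in the proof of Theorem~\ref{thm:main}. Apply Lemma~\ref{lem:cap}(b) with $\varepsilon=b$ and divide by $b$. This gives a tuple with $q(\bA)=b\,q(\bB)$, $M(\bB)\le5$, $R(\bB)\ge0.9$ and
\[
K_p(\bB)\le\gamma:=b^{1-n-p}K_p(\bA).
\]
It suffices to show that $q(\bB)=O(\gamma^{1/(n+p-1)})$.

There is $c=c(n,m,p)\in(0,1)$ such that, if $\gamma<c$, some $B_i$ has two eigenvalues at distance at least $c$. Otherwise, after subtracting an eigenvalue from each mode, a sequence of such tuples would converge to nilpotent matrices generating a nilpotent Lie algebra. By Lie's theorem, the limit is strictly triangular in some basis, so it has $R=0$. This is impossible, because $R$ is an infimum of continuous functions and hence upper semicontinuous.

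If $\gamma\ge c$, the bound $q(\bB)\le10$ is enough. If $\gamma<c$, apply the inequality of Lemma~\ref{lem:split} $p-1$ times with the same $T$. All lower left blocks are then $O(\gamma)$. After deleting them, the two diagonal tuples have $M\le5$ and $K_p=O(\gamma)$. The induction hypothesis and Lemma~\ref{lem:holder} give
\[
q(\bB)=O(\gamma^{1/(n+p-2)})+O(\gamma^{1/n}),
\]
which suffices since $\gamma<1$. The passage to \eqref{eq:lmi} is as in Theorem~\ref{thm:cqlf}.
\end{proof}

\section{Extremal Examples}

Let $E_{jk}$ denote the matrix units, and let $J:=\sum_jE_{j,j+1}$.

\subsection{The critical commutator size}

For $0<\varepsilon\le1$, take
\[
A_1=J-\eta I,\qquad A_2=\varepsilon E_{n1}-\eta I .
\]
Both modes have margin $\eta$, with $M\le1$ and $K=\varepsilon$. Their midpoint has the eigenvalue $\varepsilon^{1/n}/2-\eta$. Fast switching with equal duties is therefore unstable if $\varepsilon>(2\eta)^n$. For $\eta<1/2$, let $K^*(n,\eta)$ be the supremum of the commutator bounds that guarantee stability under arbitrary switching for all pairs with margin $\eta$ and $M\le1$. With Theorem~\ref{thm:cqlf}, we obtain
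\[
\Big(\frac\eta{4\cdot10^7}\Big)^n\le K^*(n,\eta)\le(2\eta)^n\qquad\text{for all }n\ge2 .
\]

The midpoint also shows that $q(J,\varepsilon E_{n1})\ge\varepsilon^{1/n}/2$, while $K_p=O(\varepsilon)$. For $n\ge3$, the pair $(I_2+\varepsilon E_{12})\oplus0$, $(I_2+\varepsilon E_{21})\oplus0$ has $q\ge\varepsilon/2$ and $K_p=O(\varepsilon^p)$, with $M$ of order one. So for $n\ge3$ the exponent in Theorem~\ref{thm:nil} cannot exceed $1/\max\{n,p\}$, and it is optimal within a factor of two.

\subsection{Stable averages do not improve the exponent}

The power $\eta^n$ is still needed if every convex combination of the modes has margin $\eta$. Consider
\[
\dot x_1=x_2,\quad\dot x_2=-x_1+x_3,\quad\dot x_j=N(x_{j+1}-x_j)
\]
for $3\le j\le n$, where $x_{n+1}:=-kx_1$. The two modes are $k=0$ and $k=3$. The characteristic polynomial is $(z^2+1)(1+z/N)^{n-2}+k$. For $k\in[0,3]$, its roots in the right half-plane satisfy $|z^2+1|\le3$, so they approach the imaginary axis uniformly in $k$ as $N\to\infty$.

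In this limit, the slow dynamics are $\ddot x_1+(1+k)x_1=0$. Holding $k=0$ for time $\pi/2$ and $k=3$ for time $\pi/4$ gives this oscillator the multipliers $-2$ and $-1/2$. By Tikhonov's theorem on each of the two intervals, the top Floquet exponent of the full system tends to $4\log2/(3\pi)>0.29$. Fix $N$ large and subtract $0.2I$ from both modes. All convex combinations now have margin $0.1$, and the cycle is still unstable.

Multiply both modes by $\varepsilon:=10\eta\le1$ and conjugate by $\operatorname{diag}(\varepsilon^j)$. This multiplies the entry $(j,l)$ by $\varepsilon^{1+j-l}$. The modes vanish above the first superdiagonal and differ only in the entry $(n,1)$. Hence $M=O(1)$ and $K=O(\eta^n)$ as $\eta\to0$. Every average has margin $\eta$, yet a cyclic schedule is unstable.

\subsection{The worst-case period}

\begin{theorem}[Optimality of the threshold]\label{thm:sharp}
For each $n\ge3$, there is $C_n$ with the following property. For all $0<\eta\le1/(24n)$ and $0<K_0\le1$, there is a real pair with $M\le1$ and $K\le K_0$ whose midpoint has margin $\eta$, and whose equal-duty cycle is unstable at some period
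\[
\tau\le C_n\log(1+\eta^{n/2}/K_0).
\]
\end{theorem}
\begin{proof}
Dividing the modes by $3$ affects only the constants. It thus suffices to construct pairs with $M\le3$ and $K\le9K_0$ for $\eta\le1/(8n)$. Put $y:=\eta^{n/2}/K_0$.

\emph{Small $y$.} Take $A_{1,2}=J-\eta I\pm V$, where $V=\varepsilon(E_{n1}+E_{21})$ and $\varepsilon=K_0$. The matrix $e^{\eta\tau}\Phi$ is similar to
\[
e^{\tau(J+V)/4}e^{\tau(J-V)/2}e^{\tau(J+V)/4}=e^{\tau H}.
\]
By the symmetric Baker--Campbell--Hausdorff formula, $H$ is analytic in $(\tau,\varepsilon)$ for small $\tau$ and $|\varepsilon|<2$, is even in $\tau$, and satisfies
\[
H=J+\frac{\tau^2}{96}[V-3J,[V,J]]+O(\tau^4).
\]
At $\varepsilon=0$ we have $H=J$. The part of $H$ linear in $\varepsilon$ is a commutator with $J$, so it does not change the characteristic polynomial to first order. Therefore
\[
\det(zI-H)=z^n+(\varepsilon\tau)^2f(z;\tau,\varepsilon),
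\]
where $f$ has degree less than $n$ in $z$ and analytic coefficients.

Now $\det(-J-Y)=-Y_{n1}+O(\|Y\|^2)$. A product that begins or ends with $J$ has zero $(n,1)$ entry, and $(VJV)_{n1}=\varepsilon^2$. It follows that $f(0;0,\varepsilon)=1/48$. As $\tau\to0$, the eigenvalues of $H$ divided by $(\varepsilon\tau)^{2/n}$ thus converge to the roots of $\zeta^n=-1/48$, uniformly in $\varepsilon\in(0,1]$. One of these roots has real part $48^{-1/n}\cos(\pi/n)>1/8$. So there is $\tau_0=\tau_0(n)>0$ such that
\[
\Lambda>(\varepsilon\tau)^{2/n}/8-\eta\qquad\text{for }0<\tau\le\tau_0 .
\]
If $y\le y_0:=8^{-n/2}\tau_0$, the cycle is unstable at $\tau=8^{n/2}y$, which has the required size.

\emph{Large $y$.} Let $y>y_0$ and $\varepsilon:=\min\{K_0,\eta^{n/2}\}$. Let $Z$ be $J+E_{n1}$ with the entries $(1,2)$ and $(n,1)$ replaced by $\varepsilon$. Then $\rho(Z)=\varepsilon^{2/n}\le\eta$. The modes $A_{1,2}=Z-2\eta I\pm E_{11}$ have $M\le2$ and $K=2\varepsilon$, and their midpoint has margin $\eta$.

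Substitute $x=e^{-2\eta t}e^{\phi(t)E_{11}}v$, where $\phi$ is the $\tau$-periodic triangular wave that rises from $0$ to $\tau/2$ during mode~1. Then $\dot v=Z(t)v$, where $Z(t)$ is $Z$ with its two entries $\varepsilon$ replaced by $\varepsilon e^{\mp\phi(t)}$. Let $T$ be the least multiple of $\tau$ with $T\ge1/\eta$. All terms in the Peano--Baker series of the $v$-propagator over $[0,nT]$ are entrywise nonnegative. Keep only the $n$th term, with one integration time in each consecutive interval of length $T$. This bounds the $(1,1)$ entry, and hence the spectral radius, from below by
\[
\varepsilon^2T^n\Big(\frac{\sinh(\tau/4)}{\tau/4}\Big)^2\ge\frac1{\max\{1,y\}^2}\Big(\frac{\sinh(\tau/4)}{\tau/4}\Big)^2 .
\]
The cycle is unstable if this exceeds $e^{2\eta nT}$, which is at most $e^{2n+\tau/4}$. The squared factor grows like $e^{\tau/2}/\tau^2$. Since $y>y_0$, the inequality holds at $\tau=C_n\log(1+y)$ when $C_n$ is large enough.
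\end{proof}

\section{Conclusion and Future Work}

For modes of unit size, commutators of order $\eta^n$ mark the limit up to which stable modes are guaranteed a CQLF, and stability itself can fail beyond it. When only the average of two modes is stable, the worst-case period is of order $\log(1+\eta^{n/2}/K)$ for each $n\ge3$. The numerical constants have not been optimized, and \eqref{eq:crit} identifies the scale of the problem rather than replacing a semidefinite program. Three questions remain open here: whether the factor $\min\{m,n^2\}$ can be removed, what the exact exponent is for brackets of length $p\ge3$, and what the optimal period threshold is for three or more modes.

\end{document}
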